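# An exact Frobenius theorem for random projections of 0/1 polytopes, with applications to integer optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F\subseteq\{0,1\}^n$ be any set, with diameter $D$ and Gaussian width $\ell$. Let $W\in\mathbb Z^{d\times n}$ be obtained by rounding independent centered Gaussians of standard deviation $\omega\ge n^4$. We prove that, with high probability, every lattice point at depth at least $C\omega D^2d\log\omega/\ell$ in $\operatorname{conv}(W\mathcal F)$ equals $Wx$ for some $x\in\mathcal F$. For sets of exponential size this depth is $O(\omega d\log\omega)$, and this order is best possible. At a depth larger by a logarithmic factor, the linear relaxation of $Wx=y$ with a random objective has an integral optimum with probability $\omega^{-O(d)}$.

For fixed $d$ and polynomially bounded $\omega$, these exact equations can therefore be solved in randomized polynomial time using only linear optimization over $\mathcal F$. In the same model, an arbitrary function $f(Wx)$ can be minimized exactly in time $\exp(O(n^{2/3}\log^2n))$. For worst-case $W$, both tasks need $2^{\Omega(n)}$ oracle calls.

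## 1 Introduction

Optimizing a non-linear function over a combinatorial set can be hard even when linear functions are easy to optimize over that set. A natural intermediate class consists of objectives that see a solution only through a few linear measurements. We consider problems of the form

$$\min\{f(Wx)\mid x\in\mathcal F\},\tag{1}$$

where $\mathcal F\subseteq\{0,1\}^n$, $W\in\mathbb Z^{d\times n}$, and $f$ is an arbitrary function given by an evaluation oracle.

Adjiashvili, Oertel and Weismantel [1] asked which non-linear integer programs reduce to linear ones with the same structure. For the integer points of a polyhedron $Ax\le b$ and fixed $d$, they gave a reduction that is polynomial in $n$, the entries of $W$ and the largest sub-determinant of $A$. It relies on a *fiber oracle*, which finds a feasible $x$ with $Wx=y$ or reports that there is none.

The equations $Wx=y$ may, however, destroy the structure of the problem. The stable sets of a bipartite graph are described by a totally unimodular system, yet it is NP-complete to decide whether there is one with $k$ vertices on each side [13, Problem GT24]. Later work gives fast algorithms for particular feasible sets, such as boxes [6] and matroid bases [10]. This leaves the following question: *When can the fiber oracle be replaced by linear optimization over $\mathcal F$ itself?*

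We study this question for arbitrary $\mathcal F$ and random $W$. Throughout, $n\ge2$, $|\mathcal F|\ge2$, and $\mathcal F$ is fixed before $W$ is drawn.

**Definition 1** (linear oracle, Gaussian projection)**.**

- *A linear oracle for $\mathcal F$ accepts $c\in\mathbb Q^n$ and returns a maximizer of $c^{\mathsf T}x$ over $\mathcal F$.*
- *For an integer $\omega\ge n^4$, an $\omega$-Gaussian matrix is $W=\lfloor\omega G\rceil$. Here $G\in\mathbb R^{d\times n}$ has independent standard normal entries and $\lfloor\cdot\rceil$ rounds each entry to the nearest integer.*

Our algorithmic result is the following.

**Theorem 2.** *Fix $d$ and $\alpha>0$. Let $\mathcal F\subseteq\{0,1\}^n$ be given by a linear oracle, and let $W$ be $\omega$-Gaussian with $n^4\le\omega\le n^{O(1)}$. There are randomized algorithms that achieve the following with probability $1-O(\omega^{-d})$ over $W$ and their own random choices.*

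1. *Problem (1) is solved exactly, for all $f$ simultaneously, in time $\exp(O(n^{2/3}\log^2n))$. If $|\mathcal F|\ge2^{\alpha n}$, the time is $\exp(O(\sqrt n\log^2n))$.*
2. *If $|\mathcal F|\ge2^{\alpha n}$, a pre-image in $\mathcal F$ is found in polynomial time for every lattice point of $\operatorname{conv}(W\mathcal F)$ outside a boundary layer of thickness $O(\omega\log^2n)$.*

Neither statement holds for all matrices. Exponential oracle lower bounds for (1) are due to Lee, Onn and Weismantel [16], and the next example is in their spirit.

**Example 3.** *Let $n$ be even and $W=(\omega,\dots,\omega)$. Let $\mathcal F$ consist of all vectors with $\sum_ix_i\ne n/2$ and one random vector $x^*$ with $\sum_ix_i^*=n/2$. All neighbors of $x^*$ in the cube are feasible, so the oracle can avoid returning $x^*$ unless $c$ has the sign pattern of $2x^*-\mathbf 1$. Finding the pre-image of the midpoint of $\operatorname{conv}(W\mathcal F)=[0,\omega n]$ thus takes $2^{\Omega(n)}$ calls.*

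Theorem 2 rests on a description of the image of $\mathcal F$. Put

$$P=\operatorname{conv}\mathcal F,\qquad Q=WP,\qquad\mathcal R=W\mathcal F .$$

As in [1], the points of $(Q\cap\mathbb Z^d)\setminus\mathcal R$ are called *holes*. Locating them is a polyhedral form of the Frobenius problem.

The main theorem of [1] says that, deep inside the projected polyhedron, the image is a union of affine lattices. It holds for every $W$ and for general integer variables. Its bounds depend on the sub-determinants of $A$, and the depth supplied by its proof is at least $n^2\max|W_{ij}|$. For polytopes in the unit cube, no point is that deep. Ligthart [17] recently proved a related periodicity theorem for value functions, with a period depending on the constraint matrix. Our bound uses only two metric parameters of $\mathcal F$.

**Definition 4** (diameter, width, depth)**.** *Let $D$ be the Euclidean diameter of $\mathcal F$. Let $\ell=\mathbb E\max_{x\in\mathcal F}g^{\mathsf T}x$, where $g$ is a standard Gaussian vector. Let $Q_\gamma$ be the set of points $y$ such that the Euclidean ball of radius $\gamma$ around $y$ lies in $Q$.*

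We can now state the main result.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\mathcal F\subseteq\{0,1\}^n$, let $d\ge1$ be arbitrary, and let $W$ be $\omega$-Gaussian. Put*

$$\gamma=C\,\omega\,\frac{D^2\,d\log\omega}{\ell},\qquad\gamma'=\gamma\log_2(2D).$$

*With probability at least $1-\omega^{-d}$ over $W$, both of the following hold.*

1. *$Q_\gamma\cap\mathbb Z^d\subseteq\mathcal R$.*
2. *For every $y\in Q_{\gamma'}\cap\mathbb Z^d$, the linear program*
$$\max\{g^{\mathsf T}x\mid x\in P,\ Wx=y\}$$
*has an optimal solution in $\mathcal F$ with probability at least $\omega^{-Cd}$ over a standard Gaussian vector $g$.*

**Remark 6.** *The theorem has content when $\ell$ exceeds a constant multiple of $D\sqrt{d\log\omega}$. Then $Q$ is close to a ball of radius $\omega\ell$.*

*If $\mathcal F$ shatters $k$ coordinates, then $\ell\ge k/\sqrt{2\pi}$, as one sees by choosing $x$ according to the signs of $g$ on those coordinates. By the Sauer–Shelah lemma [21], $|\mathcal F|\ge2^{\alpha n}$ therefore implies $\ell=\Omega(n)$ and $\gamma=O(\omega d\log\omega)$. Proposition 11 shows that this order is optimal. For such sets the theorem has content for $d$ up to a constant times $n/\log\omega$. This range is optimal too, since for $\omega^d>2^n$ every cube of side $\omega$ in $Q$ contains a hole.*

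The closest earlier results concern the full cube. They include work of Lueker [18] on random subset sums and of Dyer and Frieze [9] on random knapsack problems. Borst, Dadush and Mikulincer [4] show by Fourier analysis that all integer targets in a ball are attained. Their theorem allows small entries, which ours does not. These arguments flip coordinates independently, and a general $\mathcal F$ need not permit a single flip.

For general sets, Milman's form of Dvoretzky's theorem [19] describes the convex hull $Q$, and projection theorems such as [7] describe the bulk of a projected measure. Neither determines whether a given lattice point is attained. Kelner and Nikolova [15] use randomly perturbed projections to minimize low-rank quasi-concave functions, for which the vertices of $Q$ suffice.

Section 2 proves Theorem 5 and its sharpness. Section 3 derives Theorem 2 and gives concrete applications.

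## 2 A proof of Theorem 5

We first show that a sufficiently spread-out measure on the cube hits any prescribed nearby lattice point exactly (Lemmas 7–9). We then show that correlating a random objective with $G$ moves the images of its maximizers in a chosen direction (Lemma 10). Finally, we split the maximizers into spread-out families and move each family to the target.

We begin with notation. Norms are Euclidean, $\Gamma$ is the standard Gaussian measure on $\mathbb R^n$, and a *standard* vector or matrix has independent standard normal entries. The constants $K_i$ and $C_i$ are absolute. Put

$$L=d\log\omega,\qquad\sigma=n^3,\qquad H(c)=\max_{x\in\mathcal F}c^{\mathsf T}x .$$

Complementing a coordinate and negating the corresponding column of $W$ translates $\mathcal R$ by an integer vector and preserves $D$, $\ell$ and the law of $W$. We may thus assume $0\in\mathcal F$. Then $H$ is $D$-Lipschitz and $\ell\le D\sqrt n\le n$.

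A $\rho$-Lipschitz function of a standard vector deviates from its mean by more than $t\rho$ with probability at most $2e^{-t^2/2}$. If $X\in\mathbb R^k$ is centered Gaussian with covariance at most $\rho^2I$ and $h\ge k$, then

$$\Pr(\|X\|>5\rho\sqrt h)\le e^{-8h}.\tag{2}$$

See [5] for both facts. Apply the first on a $1/\omega$-net of the unit sphere, which has at most $e^{2L}$ points, and also to the Frobenius norm of $G$. This shows that, with probability at least $1-3e^{-6L}$,

$$|H(G^{\mathsf T}u)-\ell|\le5D\sqrt L\quad\text{for all unit vectors }u.\tag{3}$$

For $\psi\ge0$ and $0\le\tau\le1/2$, let $\mathcal T_\tau\psi(c)=\mathbb E\,\psi(\tau c+\sqrt{1-\tau^2}\,g)$. The inequalities of Nelson [20] and Borell [3] give, with norms taken in $L^p(\Gamma)$,

$$\|\mathcal T_\tau\psi\|_2\le\|\psi\|_{1+\tau^2},\qquad\|\mathcal T_\tau\psi\|_{-1}\ge\|\psi\|_{1-2\tau^2}.\tag{4}$$

Let $z\in\{0,1\}^n$ and $1\le\rho\le\sqrt n$. A probability measure on $\{0,1\}^n$ is *$(z,\rho,\Lambda)$-spread* if it is supported within distance $\rho$ of $z$ and every ball of radius $\rho/8$ has mass at most $e^{-\Lambda}$. Conditioning on an event of mass at least $e^{-t}$ lowers $\Lambda$ by at most $t$.

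Some point has mass at least $2^{-n}$, so $\Lambda\le n$. In each lemma below, taking the constant large therefore forces $n$ to be large. We use this without further comment.

The first lemma is a Gaussian relative of the forbidden intersection theorem of Frankl and Rödl [12]. Its proof starts with an exponential tilt of the kind used in mean-field decompositions; compare Eldan [11].

**Lemma 7.** *There is a constant $K_1$ such that the following holds. Let $h\ge k\log\omega$, let $\nu$ be $(0,\rho,K_1h)$-spread, and let $b\in\mathbb R^k$ satisfy $\|b\|\le10\rho\sqrt h$. For a standard $k\times n$ matrix $G$, with probability at least $1-e^{-5h}$,*

$$\nu\{x\mid\|Gx-b\|\le1/(2\omega)\}\ge e^{-K_1h}.$$

*Proof.* Divide $x$ and $b$ by $\rho$, and put $\Lambda=K_1h/3$. Let $m$ maximize

$$\Psi(m)=\log\int e^{2\Lambda m^{\mathsf T}x}\,d\nu-\Lambda\|m\|^2,$$

and let $\mu$ be the probability measure proportional to $e^{2\Lambda m^{\mathsf T}x}\nu$. Stationarity gives $m=\int x\,d\mu$, so $\|m\|\le1$. Since $\Psi(m)\ge0$, we have $\mu\le e^{2\Lambda}\nu$. Write $\xi=x-m$. Then $\|\xi\|\le2$ and $\mu\{\|\xi\|\ge1/8\}\ge1/2$.

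The inequality $\Psi(m+w)\le\Psi(m)$ says that $\int e^{2\Lambda w^{\mathsf T}\xi}d\mu\le e^{\Lambda\|w\|^2}$. For a unit vector $w$, apply this to $gw/(2\sqrt\Lambda)$ and average over a standard normal scalar $g$. The result is

$$\int e^{\Lambda(w^{\mathsf T}\xi)^2/2}\,d\mu\le\sqrt2.\tag{5}$$

Let $B_t$ be a matrix Brownian motion with $B_1=G$, and fix $b'$ with $\|b'\|\le15\sqrt h$. Put $\kappa=1/128$, $s=\omega^{-2}$, $V_t=\kappa(1-t)+s^2$ and $u=B_t\xi-b'$. Consider

$$Z_t=\int_{\|\xi\|\ge1/8}\exp\Big(-\frac{\|u\|^2}{2V_t}\Big)\,d\mu .$$

Let $\langle\cdot\rangle$ denote the average under the normalized integrand. By Itô's formula, $dZ_t/Z_t$ has drift

$$\Big\langle\frac{(\|\xi\|^2-\kappa)\|u\|^2}{2V_t^2}-\frac{k\|\xi\|^2}{2V_t}\Big\rangle\ \ge\ \frac{\kappa\langle\|u\|^2\rangle}{2V_t^2}-\frac{2k}{V_t}.$$

Its quadratic variation has rate

$$\frac{\|\langle u\xi^{\mathsf T}\rangle\|_F^2}{V_t^2}\ \le\ \frac{\langle\|u\|^2\rangle}{V_t^2}\max_{\|w\|=1}\langle(w^{\mathsf T}\xi)^2\rangle\ \le\ \frac{\langle\|u\|^2\rangle}{V_t^2}\cdot\frac{2(1-\log Z_t)}{\Lambda}.$$

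The first inequality is Cauchy–Schwarz, applied to each row. The second follows from Jensen's inequality and (5), because $\langle\cdot\rangle$ has density at most $1/Z_t$ with respect to $\mu$.

Put $Y=\kappa\Lambda/4-1$ and stop the process when $Z_t\le e^{-Y}$. Until then, the two estimates show that $1/Z_t$ has drift at most $2k/(V_tZ_t)$. Hence $Z_t^{-1}\exp(-\int_0^t2k/V_r\,dr)$ is a supermartingale up to that time. We have $\int_0^12k/V_r\,dr\le1024h$ and $Z_0^{-1}\le2e^{64\|b'\|^2}$. Therefore

$$\Pr(Z_1\le e^{-Y})\le e^{16000h-Y}\le e^{-9h}$$

for large $K_1$.

Take a union bound over an $s$-net of the possible $b'$, which has at most $e^{3h}$ points. By (2), $\|b-Gm\|\le15\sqrt h$ except with probability $e^{-8h}$. So with probability at least $1-e^{-5h}$, we have $Z_1>e^{-Y}$ for some $b'$ within $s$ of $b-Gm$.

Points with $\|u\|>s\sqrt{2(Y+1)}$ contribute at most $e^{-Y-1}$ to $Z_1$. The other points thus have $\nu$-mass at least $e^{-2\Lambda-Y}/2\ge e^{-3\Lambda}$. In the original scale they satisfy $\|Gx-b\|\le\rho s(\sqrt n+1)\le1/(2\omega)$. □

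We next pass from approximate to exact equations, starting with a single row.

**Lemma 8.** *There is a constant $K_2$ such that the following holds. Let $h\ge\log\omega$ and let $\nu$ be $(0,\rho,K_2h)$-spread. Let $m\in\mathbb R^n$ and $b\in\mathbb Z$ satisfy $|m^{\mathsf T}x-b|\le1$ on the support of $\nu$. If $w=\lfloor m+\sigma g\rceil$ for a standard vector $g$, then with probability at least $1-e^{-h}$,*

$$\nu\{x\mid w^{\mathsf T}x=b\}\ge e^{-K_2h}.$$

*Proof.* Put $k=\lceil h\rceil$. We construct $k$ subfamilies, show that each misses few integers, and then shift them using $k$ reserved coordinates.

*The subfamilies.* Start with the support $Y_0$ of $\nu$. Suppose $Y_{j-1}$ has mass at least $2^{1-j}$, where $j\le k$. No point carries half of this mass. Comparing with the coordinatewise majority vector, we find a coordinate $i_j$ whose minority value has relative mass at least $1/(2n)$. Let $Y_j$ be the majority part for this coordinate.

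Let $I=\{i_1,\dots,i_k\}$, and regard patterns on $I$ as vectors that vanish outside $I$. Let $p_0$ be the pattern of $Y_k$, and let $p_j$ be the heaviest pattern in $Y_{j-1}\setminus Y_j$. Then $p_j$ has mass at least $4^{-k}/(2n)\ge e^{-4h}$. Moreover,

$$p_j-p_0\text{ vanishes at }i_1,\dots,i_{j-1}\text{ and equals }\pm1\text{ at }i_j.\tag{6}$$

For $1\le j\le k$, let $\nu_j$ be the law of $x-p_j$ given that $x$ has pattern $p_j$. It is $(0,\rho,(K_2-4)h)$-spread. Define

$$q_j(t)=\nu_j\{w^{\mathsf T}x=t\},\qquad\mathcal J_j=\{t\in\mathbb Z\mid|t-b+m^{\mathsf T}p_j|\le6\sigma\rho\sqrt h\},\qquad\eta=e^{-(K_1+1)h}.$$

Then $|\mathcal J_j|\le e^{2h}$, and $q_j$ depends only on the entries of $w$ outside $I$.

*Each subfamily misses few integers.* Apply Lemma 7 with one row to each target $(t-b+m^{\mathsf T}p_j)/\sigma$ with $t\in\mathcal J_j$. Rounding changes a scalar product with $x$ by at most $n/2$. Thus, except with probability $e^{-2h}$, for all $j$,

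$$\text{every }t\in\mathcal J_j\text{ is within distance }n\text{ of some }t'\text{ with }q_j(t')\ge\frac{e^{-K_1h}}{2n+1}\ge4\eta.\tag{7}$$

The mass function of $w_i$ is the restriction to $\mathbb Z$ of the density of $m_i+\sigma g_i$ plus an independent uniform variable on $[-1/2,1/2]$. Poisson summation bounds its characteristic function at $|\varphi|\le\pi$ by $3e^{-\sigma^2\varphi^2/2}$. Distinct points of the cube differ by $\pm1$ in some coordinate. Hence, for $\Omega:=2\sqrt n/\sigma\le|\varphi|\le\pi$,

$$\mathbb E|\hat q_j(\varphi)|^2\le e^{-(K_2-4)h}+3e^{-2n}\le2e^{-(K_2-4)h}.$$

By Markov's inequality, for large $K_2$ and except with probability $e^{-2h}$, these frequencies contribute at most $\eta/2$ to the Fourier inversion formula for $q_j(t)$, for all $j$ and $t$.

The remaining frequencies give a real function of $t$ whose $r$-th derivative is bounded by $\Omega^r$. On a block of $N=\lfloor1/\Omega\rfloor$ consecutive integers, its Taylor polynomial $\Pi$ of degree $n$ has error at most $1/(n+1)!\le\eta/2$. So $|q_j-\Pi|\le\eta$ on the block.

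Let $U_j=\{t\in\mathcal J_j\mid q_j(t)<\eta\}$. Within the block, $U_j$ lies in $\{\Pi<2\eta\}$, which is a union of at most $n+1$ intervals. By (7), none of these intervals contains $2n+1$ integers of the block that belong to $\mathcal J_j$. Hence $U_j$ has density at most $2n(n+1)/N\le16/\sqrt n$ in every block.

The mass function of $w_i$ is unimodal and bounded by $1/(2\sigma)\le1/(2N)$. Summing over blocks outward from its mode gives

$$\Pr(\pm w_i\in t+U_j)\le32/\sqrt n\le e^{-10}\qquad(i\in I,\ t\in\mathbb Z)\tag{8}$$

for either sign, conditionally on the entries outside $I$.

*The shifts.* By (2), except with probability $(k+1)e^{-8h}$, we have $|(w-m)^{\mathsf T}p_j|\le6\sigma\rho\sqrt h$ for $0\le j\le k$. Then $b-w^{\mathsf T}p_j\in\mathcal J_j$ for $j\ge1$, and $w^{\mathsf T}p_0$ is one of at most $e^{2h}$ fixed integers $t$. If in addition $\nu\{w^{\mathsf T}x=b\}<e^{-4h}\eta$, then for one of these $t$,

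$$w^{\mathsf T}(p_j-p_0)\in b-t-U_j\qquad(j=1,\dots,k).$$

For fixed $t$, reveal $w_{i_k},\dots,w_{i_1}$ in this order. By (6) and (8), all $k$ conditions hold with probability at most $e^{-10k}$. The total failure probability is at most $2e^{-2h}+(k+2)e^{-8h}\le e^{-h}$. Finally, $e^{-4h}\eta\ge e^{-K_2h}$ for large $K_2$. □

Treating the rows one after another extends this to $d$ equations.

**Lemma 9.** *There is a constant $K_3$ such that the following holds. Let $h\ge L$, let $\nu$ be $(z,\rho,K_3h)$-spread, and let $S$ be a symmetric $d\times d$ matrix with eigenvalues in $[2\sigma,\omega]$. Suppose $M\in\mathbb R^{d\times n}$ and $b\in\mathbb Z^d$ satisfy*

$$\|S^{-1}(M(x-z)-b)\|\le6\rho\sqrt h$$

*on the support of $\nu$. If $W=\lfloor M+SG\rceil$ for a standard matrix $G$, then with probability at least $1-e^{-h}$,*

$$\nu\{x\mid W(x-z)=b\}\ge e^{-K_3h}.$$

*Proof.* Take $K_3=K_1+2+20K_2$. By negating columns we may assume $z=0$. Write $SG=S'G'+\sigma G''$, where $S'=(S^2-\sigma^2I)^{1/2}$ and $G',G''$ are independent and standard.

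The vectors $Mx$ lie in a ball of radius $6\omega n$. By a volume bound, there is a support point $x_0$ such that $\|Mx-Mx_0\|\le1/2$ on a set of mass at least $e^{-2h}$. Condition on this set and apply Lemma 7 to $G'$ with target $S'^{-1}(b-Mx_0)$, whose norm is at most $7\rho\sqrt h$. Except with probability $e^{-5h}$, we get a set of $\nu$-mass at least $e^{-(K_1+2)h}$ on which

$$\|(M+S'G')x-b\|\le1 .$$

Fix such a $G'$, and let $\nu_0$ be $\nu$ conditioned on this set.

Reveal the rows of $G''$ in order, and let $\nu_i$ be $\nu_{i-1}$ conditioned on $(Wx)_i=b_i$. As long as $X_1+\dots+X_{i-1}<10h$, put

$$X_i=\min\{10h,\ -K_2^{-1}\log\nu_{i-1}\{(Wx)_i=b_i\}\}.$$

Afterwards put $X_i=0$. In the first case $\nu_{i-1}$ is $(0,\rho,10K_2h)$-spread. By Lemma 8, given the past, $\Pr(X_i>t)\le e^{-t}$ for all $t\ge\log\omega$.

The conditional expectation of $e^{X_i/2}$ is thus at most $\omega^{1/2}+\omega^{-1/2}\le\omega$. It follows that

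$$\Pr\Big(\sum_iX_i\ge10h\Big)\le\omega^de^{-5h}\le e^{-4h}.$$

Outside this event, $\nu_0\{Wx=b\}\ge e^{-10K_2h}$. □

The last lemma reaches targets that may be far away on the scale of $\rho$. In its application, $\zeta$ is a random perturbation of an objective and $x(\zeta)$ is the resulting maximizer.

**Lemma 10.** *Let $K_4=4(K_3+8)$, $h\ge L$, $0<\varepsilon\le1/4$, $1\le\rho\le\sqrt n$ and $z\in\{0,1\}^n$. Let $S$ be as in Lemma 9, and let $M\in\mathbb R^{d\times n}$, $b\in\mathbb Z^d$ and $v\in\mathbb R^d$ with $\|v\|\le\varepsilon$. Let $A\subseteq\mathbb R^n$ satisfy $\Gamma(A)\ge e^{-h/\varepsilon^2}$. Suppose that a measurable map $x:A\to\{0,1\}^n$ satisfies, for all $\zeta\in A$,*

- *(a) $\|x(\zeta)-z\|\le\rho$;*
- *(b) $\Gamma\{\zeta'\in A\mid\|x(\zeta')-x(\zeta)\|\le\rho/2\}\le e^{-K_4h}\,\Gamma(A)$;*
- *(c) $\|S^{-1}(M(x(\zeta)-z)-b)+v\,\zeta^{\mathsf T}(x(\zeta)-z)\|\le\rho\sqrt h$.*

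*For independent standard matrices $G_1,G_2$, put $W=\lfloor M+S(G_1+G_2)\rceil$ and $\mu_v=N(G_1^{\mathsf T}v,(1-\|v\|^2)I)$. Then, with probability at least $1-4e^{-h}$,*

$$\mu_v\{\zeta\in A\mid W(x(\zeta)-z)=b\}\ge e^{-K_4h}\,\Gamma(A).$$

*Proof.* Put $\tau=\|v\|$. For $\psi\ge0$, the random variable $\int\psi\,d\mu_v$ is distributed as $\mathcal T_\tau\psi$ under $\Gamma$. We establish three properties of $G_1$. By Markov's inequality, each fails with probability at most $e^{-h}$.

First, (4) gives $\mathbb E[1/\mu_v(A)]\le\Gamma(A)^{-1/(1-2\tau^2)}\le e^{4h}/\Gamma(A)$. So we may assume $\mu_v(A)\ge e^{-5h}\Gamma(A)$.

Second, draw $G_1$ and then $\zeta\sim\mu_v$. The vector $\zeta$ is standard. The matrix $G_1-v\zeta^{\mathsf T}$ is independent of $\zeta$ and has independent columns of covariance $I-vv^{\mathsf T}$. Let

$$A'=\{\zeta\in A\mid\|(G_1-v\zeta^{\mathsf T})(x(\zeta)-z)\|\le5\rho\sqrt h\}.$$

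By (2), $\mathbb E\,\mu_v(A\setminus A')\le e^{-8h}\Gamma(A)$. So we may assume $\mu_v(A')\ge e^{-6h}\Gamma(A)$.

Third, put $\Lambda=K_4h$ and $\Theta(\zeta,\zeta')=\exp(-4\Lambda\|x(\zeta)-x(\zeta')\|^2/\rho^2)$ on $A\times A$. We have $\Theta(\zeta,\zeta')=\int_{\mathbb R^n}\psi_p(\zeta)\psi_p(\zeta')\,dp$, where $\psi_p(\zeta)$ is a fixed multiple of $\mathbf 1_A(\zeta)\exp(-8\Lambda\|x(\zeta)-p\|^2/\rho^2)$. Put $\delta=2\tau^2/(1+\tau^2)\le2\varepsilon^2$. By (4), two applications of Hölder's inequality, and (b),

$$\begin{aligned}\mathbb E\iint\Theta\,d\mu_v\,d\mu_v&\le\int\|\psi_p\|_{1+\tau^2}^2\,dp\le\Big(\int\|\psi_p\|_1^2\,dp\Big)^{1-\delta}\Big(\int\|\psi_p\|_2^2\,dp\Big)^{\delta}\\&\le\big(2e^{-\Lambda}\Gamma(A)^2\big)^{1-\delta}\,\Gamma(A)^\delta\le2e^{-3\Lambda/4+2h}\,\Gamma(A)^2 .\end{aligned}$$

We may assume that the double integral is at most $e^h$ times this bound. If $x(\zeta)$ and $x(\zeta')$ lie in one ball of radius $\rho/8$, then $\Theta\ge e^{-\Lambda/4}$. Hence the pre-image in $A$ of every such ball has $\mu_v$-mass at most $e^{-\Lambda/4+2h}\Gamma(A)$.

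Consequently, the law of $x(\zeta)$ under $\mu_v$ conditioned on $A'$ is $(z,\rho,K_3h)$-spread. By (c) and the definition of $A'$, Lemma 9 applies to it, with $M+SG_1$ in place of $M$ and $G_2$ in place of $G$. Except with probability $e^{-h}$, this gives mass at least $e^{-(K_3+6)h}\Gamma(A)$. □

We now combine these lemmas.

*Proof of Theorem 5.* Rounding changes $\omega Gx$ by at most $n\sqrt d/2$. If $\ell<10D\sqrt L$, then on the event (3) the set $Q$ lies in a ball of radius $16\omega D\sqrt L<\gamma$, and there is nothing to prove. So assume $\ell\ge10D\sqrt L$. In particular, $d\le L\le n/100$.

Put $h=10L$, $J=\lfloor\log_2D\rfloor+1$ and $K=K_4+1$. Take $T=1$ for part 1 and $T=J$ for part 2, and define

$$\varepsilon=(KT)^{-1/2},\qquad\rho_j=2^{-j}D,\qquad h_j=(1+1/T)^jh,\qquad a_j=K(h_0+\dots+h_{j-1}).$$

Then $\varepsilon^2a_j=h_j-h$ and $a_j\le K2^jh$. If $T=J$, then also $h_J\le3h$.

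For $y\in\mathbb Z^d$, let $N_y$ be the set of objectives whose maximum over $\{x\in P\mid Wx=y\}$ is attained at a point of $\mathcal F$. Write $y=\|y\|u$ with $u$ a unit vector. For a large constant $C_0$, consider $\theta\in(0,1]$ with

$$\theta\ell\ge C_0\,\varepsilon^{-1}D\sqrt h.\tag{9}$$

This implies $\theta\ge n^{-1/2}$. Let $\mathcal E(y,\theta)$ be the event that

$$\ell/2\le H(G^{\mathsf T}u)\le2\ell\quad\text{and}\quad\big|(1-\theta^2)H(G^{\mathsf T}u)-\|y\|/\omega\big|\le\theta .$$

We will prove that, for every fixed pair $(y,\theta)$ satisfying (9),

$$\Pr\big(\mathcal E(y,\theta)\text{ holds and }\Gamma(N_y)<e^{-3K_4h_J}\big)\le2e^{-7L}.\tag{10}$$

Let us first deduce the theorem from (10). Assume (3), and let $y\in Q_{T\gamma}\cap\mathbb Z^d$. Since $y+T\gamma u\in Q$, we have $H(G^{\mathsf T}u)-\|y\|/\omega\ge T\gamma/(2\omega)$. Define $\theta^2$ by rounding $1-\|y\|/(\omega H(G^{\mathsf T}u))$ up to a multiple of $n^{-2}$. Then $\theta^2\ge T\gamma/(4\omega\ell)$, which gives (9) if $C\ge40KC_0^2$. The event $\mathcal E(y,\theta)$ holds because $2\ell/n^2\le\theta$.

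As $\|y\|\le2n\omega$, at most $e^{3L}$ pairs $(y,\theta)$ can arise. A union bound in (10) gives $\Gamma(N_y)\ge e^{-3K_4h_J}$ for all such $y$. For $T=1$ this shows $N_y\ne\emptyset$, hence $y\in\mathcal R$. For $T=J$ it shows $\Gamma(N_y)\ge e^{-90K_4L}$, which is part 2. The total failure probability is at most $4e^{-4L}+3e^{-6L}\le\omega^{-d}$.

It remains to prove (10). Put $\bar\theta=\sqrt{1-\theta^2}$ and $\Sigma=((I-\bar\theta^2uu^{\mathsf T})/2)^{1/2}$. Realize $G$ as

$$G=\bar\theta\,uc_0^{\mathsf T}+\Sigma(G_1+G_2),$$

where $c_0\in\mathbb R^n$, $G_1$ and $G_2$ are independent and standard. We have $\Sigma u=\theta u/\sqrt2$ and $\|\Sigma^{-1}\|\le\sqrt{2n}$. So the eigenvalues of $S=\omega\Sigma$ lie in $[2\sigma,\omega]$.

For $\zeta\in\mathbb R^n$, put $c=\bar\theta c_0+\theta\zeta$ and $c^\perp=-\theta c_0+\bar\theta\zeta$. Let $x(\zeta)$ be the lexicographically first maximizer of $c^{\mathsf T}x$ over $\mathcal F$. Define, as functions of $c_0$,

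$$\bar H=\int H(c)\,d\Gamma(\zeta),\qquad A_0=\{\zeta\mid|H(c)-\bar H|\le3\theta D\sqrt h,\ \ |x(\zeta)^{\mathsf T}c^\perp|\le3D\sqrt h\}.$$

**Claim 1.** Except with probability $2e^{-h}$, we have $\Gamma(A_0)\ge1/2$ and $|H(G^{\mathsf T}u)-\bar H|\le3\theta D\sqrt h$. Moreover, every $\zeta\in A_0$ satisfies

$$|\zeta^{\mathsf T}x(\zeta)-\theta\bar H|\le6D\sqrt h,\qquad|c_0^{\mathsf T}x(\zeta)-\bar\theta\bar H|\le6\theta D\sqrt h.\tag{11}$$

*Proof of Claim 1.* The function $H(c)$ is $\theta D$-Lipschitz in $\zeta$. If $\zeta$ is standard and independent of $c_0$, then $c^\perp$ is standard and independent of $c$, and hence of $x(\zeta)$. Thus $\mathbb E[1-\Gamma(A_0)]\le4e^{-4h}$, and Markov's inequality gives the bound on $\Gamma(A_0)$.

The vector $G^{\mathsf T}u$ equals $c$ for the standard vector $\zeta=(G_1+G_2)^{\mathsf T}u/\sqrt2$, so concentration gives the second bound. Finally, (11) follows from $\zeta=\theta c+\bar\theta c^\perp$, $c_0=\bar\theta c-\theta c^\perp$ and $c^{\mathsf T}x(\zeta)=H(c)$. □

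Call $c_0$ *good* if $\Gamma(A_0)\ge1/2$ and $\ell/3\le\bar H\le3\ell$. By (9), $c_0$ is good whenever $\mathcal E(y,\theta)$ and the event of Claim 1 hold. The next claim is a chaining argument.

**Claim 2.** For good $c_0$ there are finitely many disjoint *cells* $A\subseteq A_0$, depending only on $c_0$, of total measure at least $1/4$. Each cell has a level $j<J$, a center $z\in\mathcal F$, and numbers $\chi\in[\theta\ell/5,4n]$ and $\beta\in\mathbb R$, with the following properties.

- $\Gamma(A)\ge e^{-h_j/\varepsilon^2}$, and (a) and (b) of Lemma 10 hold with $\rho_j$ and $h_j$.
- On $A$ we have $|\zeta^{\mathsf T}(x(\zeta)-z)-\chi|\le1/n$ and $|c_0^{\mathsf T}(x(\zeta)-z)-\beta|\le1/n$.

Furthermore, let $X$ be a standard matrix with at most $d$ rows, independent of $c_0$. With $C_1=25\sqrt K$, and except with probability $e^{-h}$,

$$\|Xz\|\le C_1D\sqrt h\quad\text{for all centers }z.\tag{12}$$

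*Proof of Claim 2.* We build a tree of subsets of $A_0$. The root is $A_0$, with level $0$ and center $0$. A node of level $j<J$ is processed as follows. As long as its remaining part $A^\circ$ contains some $\zeta$ with

$$\Gamma\{\zeta'\in A^\circ\mid\|x(\zeta')-x(\zeta)\|\le\rho_{j+1}\}\ge e^{-a_{j+1}},$$

remove this set from $A^\circ$ and make it a child with center $x(\zeta)$. What is left at the end is the *remainder* of the node. There are at most $e^{a_j}$ nodes of level $j$.

The center of a node of level $j\ge1$ differs from that of its parent by a vector $w$ with $\|w\|\le\rho_{j-1}$. By (2), all these vectors satisfy $\|Xw\|\le5\rho_{j-1}\sqrt{a_j}$, except with probability $\sum_{j\ge1}e^{-7a_j}\le e^{-h}$. Summing along paths and using $a_j\le K2^jh$ proves (12) for all nodes.

Apply this with $X=\zeta^{\mathsf T}$ and discard the exceptional $\zeta$. By (9) and (11), every surviving $\zeta$ in a node with center $z$ satisfies

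$$\theta\ell/4\le\zeta^{\mathsf T}(x(\zeta)-z)\le4n .$$

In a node of level $J$ we have $x(\zeta)=z$, because $\rho_J<1$. So every surviving $\zeta$ lies in a remainder.

Split each remainder according to the values $\chi$ and $\beta$ obtained by rounding $\zeta^{\mathsf T}(x(\zeta)-z)$ and $c_0^{\mathsf T}(x(\zeta)-z)$ down to multiples of $1/n$. By (11) there are at most $n^5$ classes per remainder. At level $j$, discard the classes of measure less than $e^{-a_j-h}$. The other classes are the cells, and their total measure is at least $1/2-e^{-h}-Jn^5e^{-h}\ge1/4$.

The bound on $\Gamma(A)$ follows from $\varepsilon^2(a_j+h)\le h_j$. Condition (a) holds by construction. Condition (b) follows from the stopping rule, since $e^{-a_{j+1}}\le e^{-K_4h_j}e^{-a_j-h}$. □

Let $\mathcal V$ be the set of $v\in n^{-2}\mathbb Z^d$ with $\|v\|\le\varepsilon$, so that $|\mathcal V|\le e^L$. With $\mu_v$ as in Lemma 10, put $\pi_v=\mu_v\{\zeta\mid Wx(\zeta)=y\}$.

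**Claim 3.** Except with probability $e^{-7L}$, the event $\mathcal E(y,\theta)$ implies $\sum_{v\in\mathcal V}\pi_v\ge e^{-K_4h_J}/8$.

*Proof of Claim 3.* Fix a good $c_0$ and a cell $A$. Call $b\in\mathbb Z^d$ *admissible* if the vector

$$b'=\Sigma^{-1}(b/\omega-\bar\theta\beta u)$$

has norm at most $\varepsilon\chi$. There are at most $(2n\omega+1)^d\le e^{2L}$ admissible vectors. For each, obtain $v\in\mathcal V$ by rounding the entries of $b'/\chi$ toward zero to multiples of $n^{-2}$. With $M=\omega\bar\theta uc_0^{\mathsf T}$, the vector in condition (c) of Lemma 10 equals

$$\bar\theta\big(c_0^{\mathsf T}(x(\zeta)-z)-\beta\big)\Sigma^{-1}u+\big(\zeta^{\mathsf T}(x(\zeta)-z)-\chi\big)v+(\chi v-b').$$

Its norm is at most $(\sqrt{2n}+1+4\sqrt d)/n\le1$. So Lemma 10 applies with $\rho_j$ and $h_j$.

Say that $A$ *works* if the conclusion of that lemma holds for all admissible $b$. A cell fails to work with probability at most $4e^{2L-h}$. By Markov's inequality, the working cells have total measure at least $1/8$, except with probability $32e^{-8L}$.

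Assume also $\mathcal E(y,\theta)$, the event of Claim 1, and (12) for $X=(G_1+G_2)/\sqrt2$. We check that $b=y-Wz$ is admissible for every cell. Write $W=\omega G+E$, so that $\|E\|\le n$. Then

$$b'=\frac{\sqrt2}{\theta}\Big(\frac{\|y\|}\omega-\bar\theta(c_0^{\mathsf T}z+\beta)\Big)u-(G_1+G_2)z-\frac{\Sigma^{-1}Ez}{\omega}.$$

For $\zeta\in A$, the number $c_0^{\mathsf T}z+\beta$ is within $1/n\le\theta$ of $c_0^{\mathsf T}x(\zeta)$. By $\mathcal E(y,\theta)$, Claim 1 and (11), the large bracket has absolute value at most $11\theta D\sqrt h$. Therefore, by (9),

$$\|b'\|\le(17+2C_1)D\sqrt h\le\varepsilon\theta\ell/5\le\varepsilon\chi .$$

Each working cell $A$ thus contributes at least $e^{-K_4h_J}\Gamma(A)$ to some $\pi_v$. The cells are disjoint, so these contributions add. The exceptional events have total probability at most $3e^{-h}+32e^{-8L}\le e^{-7L}$. □

**Claim 4.** For every $v\in\mathcal V$ we have $\mathbb E[\pi_v\mid G]\le\sqrt{e\,\Gamma(N_y)}$.

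*Proof of Claim 4.* Let $g'$ be a new standard vector and put

$$c=\bar\theta c_0+\theta\big(G_1^{\mathsf T}v+\sqrt{1-\|v\|^2}\,g'\big).$$

Then $\mathbb E[\pi_v\mid G]$ is the conditional probability that the chosen maximizer $x$ of $c$ over $\mathcal F$ satisfies $Wx=y$.

The pairs formed by a column of $G$ and the corresponding entry of $c$ are independent, identically distributed and centered Gaussian. Hence $c=G^{\mathsf T}w+\tau g$ for a fixed $w$ with $\|w\|\le1$, a fixed $\tau\ge\theta/2$, and a standard vector $g$ independent of $G$. Equivalently,

$$\frac c\tau=\frac{W^{\mathsf T}w}{\omega\tau}+g+r,\qquad r=-\frac{E^{\mathsf T}w}{\omega\tau},\qquad\|r\|\le1 .$$

The first summand defines a linear function that is constant on $\{Wx=y\}$. So if $Wx=y$, then $x$ also maximizes $g+r$ over $\{x'\in P\mid Wx'=y\}$, and $g+r\in N_y$. The vector $r$ is determined by $G$. By Cauchy–Schwarz, $\Pr(g+r\in N_y\mid G)\le(e^{\|r\|^2}\Gamma(N_y))^{1/2}$. □

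Outside a set of matrices $G$ of measure $2e^{-7L}$, the exceptional event of Claim 3 has conditional probability at most $1/2$. If such a $G$ lies in $\mathcal E(y,\theta)$, then some $v$ satisfies $\mathbb E[\pi_v\mid G]\ge e^{-K_4h_J-L}/16$. Claim 4 now gives $\Gamma(N_y)\ge e^{-3K_4h_J}$. This proves (10) and the theorem. □

We close the section with the matching lower bound.

**Proposition 11.** *There are constants $\alpha,c>0$ such that, for all large $n$, all $\omega\ge n^4$ and all $d$ with $L=d\log\omega\le cn$, some set $\mathcal F$ with $|\mathcal F|\ge2^{\alpha n}$ has a hole in $Q_{\omega L/200}$ with probability at least $1/2$.*

*Proof.* Let $\mathcal F$ consist of $N=\lceil2^{\alpha n}\rceil$ independent uniform points $x_1,\dots,x_N$ of the cube. For small $\alpha$ they are distinct with probability $1-o(1)$.

A standard vector $g$ has at least $n/5$ entries of absolute value at least $1$, except with probability $e^{-\Omega(n)}$. Fix such a $g$, and let $p(t)$ be the fraction of the cube with $g^{\mathsf T}x\ge t$. By Hoeffding's inequality, all but a fraction $e^{-n/40}$ of the cube has at least $n/20$ neighbors whose value is larger by at least $1$. Double counting gives $p(t-1)\le20p(t)+e^{-n/40}$. Hence, for $s=\lfloor L/30\rfloor$,

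$$p(t-s)\le20^s\big(p(t)+e^{-n/40}\big).$$

For $t=\max_{i\ge2}g^{\mathsf T}x_i$, symmetry gives $\mathbb E\,p(t)\le1/N+N2^{-n}$. So for small $\alpha$, the expected number of $x_i$ with value within $s$ of the maximum is at most $4\cdot20^s\le4e^{L/10}$.

Apply this to $g=G^{\mathsf T}u$ for all $u$ in a $1/n$-net of the sphere, which has at most $(3n)^d\le e^{L/3}$ points. Put $\gamma_0=\omega L/200$. By (3) and Remark 6, for small $c$ and with probability $1-o(1)$, the set $Q$ has diameter $O(\omega n)$ and contains a ball of radius $4\gamma_0$. If $Wx\notin Q_{4\gamma_0}$, then $x$ is within $L/50+O(1)\le s$ of the maximum for some net point. Thus, with probability $1-o(1)$, at most $e^{L/2}$ points of $\mathcal R$ lie outside $Q_{4\gamma_0}$.

The ball of radius $\gamma_0$ around a point of depth $2\gamma_0$ lies in $Q_{\gamma_0}\setminus Q_{4\gamma_0}$. It contains a cube of side $\omega$, and hence at least $e^L$ lattice points. One of them is a hole. Averaging over the choice of $\mathcal F$ completes the proof. □

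## 3 Applications to non-linear integer optimization

We now prove Theorem 2. Following the plan of [1], we treat the interior of $Q$ and its boundary layer separately. In the interior, linear programming takes the place of the fiber oracle.

**Lemma 12.** *Suppose $W$ satisfies part 2 of Theorem 5. Given $y\in Q_{\gamma'}\cap\mathbb Z^d$ and a linear oracle, one can find $x\in\mathcal F$ with $Wx=y$ with probability at least $1-e^{-n}$. The running time is $\omega^{O(d)}$ times a polynomial in the input length.*

*Proof.* By the equivalence of optimization and separation [14], the linear oracle allows us to find an optimal vertex of $\{x\in P\mid Wx=y\}$ for any rational objective in polynomial time. The vertices of this polytope have polynomial encoding length. So a Gaussian objective can be sampled to polynomially many bits while changing its almost surely unique optimum with probability at most $\omega^{-Cd}/2$.

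Solve the program for $\lceil2n\omega^{Cd}\rceil$ independent objectives and return any integral optimum. Such a point lies in $P\cap\mathbb Z^n=\mathcal F$. □

The boundary layer is small enough to enumerate. Dey, Dubey and Molinaro [8] count near-optimal points of the cube for a similar purpose. For general $\mathcal F$ we use an isolation argument in the style of Beier and Vöcking [2].

**Lemma 13.** *Let $g$ be a standard vector, $s\ge1$ and $k=\lceil6\sqrt{ns}\rceil$. With probability at least $1-3^{-k}$, at most $(n+1)^k$ points $x\in\mathcal F$ satisfy $g^{\mathsf T}x\ge H(g)-s$.*

*Proof.* By the Sauer–Shelah lemma, it suffices to show that these points shatter no set $I$ of $k$ coordinates. Fix a set $I$ of this size that is shattered by $\mathcal F$, and fix the entries of $g$ outside $I$. For a pattern $p$ on $I$, let $\beta_p$ be the maximum of $\sum_{i\notin I}g_ix_i$ over the points of $\mathcal F$ with that pattern.

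If the near-optimal points shatter $I$, then

$$|g_I^{\mathsf T}(p-p')+\beta_p-\beta_{p'}|\le s\quad\text{for all }p,p'.$$

Every sign vector has the form $p-p'$. So any two solutions $g_I$ of this system are at $\ell_1$-distance at most $2s$, and the solution set has volume at most $(4s)^k/k!$. A union bound gives failure probability at most

$$\binom nk\frac{(4s)^k}{k!\,(2\pi)^{k/2}}\le\Big(\frac{12ns}{k^2}\Big)^k\le3^{-k}.\qquad\square$$

*Proof of Theorem 2.* We may assume that $n$ is large and that (3) and the conclusions of Theorem 5 hold. Note that $L=O(\log n)$.

The bounding box of $Q$ can be computed with $2d$ oracle calls and contains polynomially many lattice points. Run Lemma 12 on each of them. In polynomial time this finds a pre-image of every point of $Q_{\gamma'}\cap\mathbb Z^d$, except with exponentially small probability. If $|\mathcal F|\ge2^{\alpha n}$, then $\gamma'=O(\omega\log^2n)$ by Remark 6. This proves part 2.

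For part 1 we find a pre-image of every point of $\mathcal R$ and then evaluate $f$ on all of $\mathcal R$. For any $c$ and $t$, the set $\{x\in\mathcal F\mid c^{\mathsf T}x\ge t\}$ can be listed in polynomial time per point. To do so, fix the coordinates one by one and test each branch with the oracle, enforcing the fixed values by large coefficients.

Let $\omega\lambda$ be the length of the first side of the bounding box. By (3), $\lambda=2\ell+O(\sqrt{n\log n})$.

If $\lambda\le n^{2/3}$, then $\ell\le n^{2/3}$. By Remark 6 and the Sauer–Shelah lemma, $|\mathcal F|\le(n+1)^{3\ell}$, and we list all of $\mathcal F$.

Otherwise $\ell\le\lambda\le4\ell$. Put $\hat\gamma=4C\omega nL\log_2(2n)/\lambda$, so that $\hat\gamma\ge\max\{\gamma',\omega\}$. The points of $\mathcal R\cap Q_{\hat\gamma}$ have already been handled. If $Wx\notin Q_{\hat\gamma}$, there is a unit vector $u$ for which $u^{\mathsf T}Wx$ is within $\hat\gamma$ of its maximum over $\mathcal F$. Since $Q$ has diameter $O(\omega n)$, the same holds with $2\hat\gamma$ for some $u$ in a fixed rational $n^{-2}$-net of the sphere, of polynomial size. We list all such $x$ for every $u$ in the net.

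Apply Lemma 13 to $G^{\mathsf T}u$ with the deterministic value

$$s=12CnL\log_2(2n)/\ell\ \ge\ 3\hat\gamma/\omega,$$

which also absorbs the rounding of $W$. Except with probability $e^{-\Omega(\sqrt n)}$, the lists have total size $\exp(O(n\log^2n/\sqrt\ell))$. Here $\ell\ge n^{2/3}/4$, and $\ell=\Omega(n)$ if $|\mathcal F|\ge2^{\alpha n}$. This gives both running times. □

Theorem 2 applies to any class with an efficient linear oracle. Examples include the following; see [14] for the oracles.

- **Totally unimodular 0/1 systems.** These include order ideals of partially ordered sets and stable sets of bipartite graphs.
- **Matchings and stable sets of perfect graphs.** The usual descriptions of these polytopes have unbounded sub-determinants.
- **Matroid intersection.** Independence oracles suffice, and no linear representation is needed.

If all vectors of $\mathcal F$ have the same number of ones, adding an integer to every entry of a row of $W$ only translates $\mathcal R$. For such sets the weights need not be centered.

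For the example from the introduction we obtain the following.

**Corollary 14.** *Fix $d$. Let $\mathcal F$ be the family of stable sets of any bipartite graph on $n$ vertices, and let $W$ be $\omega$-Gaussian with $n^4\le\omega\le n^{O(1)}$. With probability $1-O(\omega^{-d})$, the polytope $Q$ contains a ball of radius $\Omega(\omega n)$, and all holes lie within distance $O(\omega\log n)$ of its boundary. Outside a boundary layer of thickness $O(\omega\log^2n)$, a stable set with any prescribed weight vector in $Q\cap\mathbb Z^d$ can be found in randomized polynomial time.*

*Proof.* Every subset of the larger side is stable, so $|\mathcal F|\ge2^{n/2}$. Apply (3), Remark 6 and Theorems 2 and 5. □

Our treatment of the boundary layer takes subexponential time. It remains open whether, in the same random model, all of $\mathcal R$ can be computed with polynomially many calls to a linear oracle.
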